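# A Short Proof of Optimality along Separable Optimal Flows and its Application to a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robots coupled by pairwise constraints can plan by changing penalty weights gradually and letting one robot replan at a time. Bhattacharya, Kumar and Likhachev proved that if every change of weights is a *Separable Optimal Flow*, then every iterate globally minimizes the penalized cost. We derive this theorem, with no added hypothesis, from one identity: the defect in the flow condition is a sum of two optimality gaps. The same authors state that flows along ascent directions converge to a constrained optimum whenever one exists. Taken literally this is false, even for arbitrarily small steps. Under the original hypotheses we prove instead a bound on the constraint violation and excess cost of the best iterate. If the run does not stall and its accumulated step error is bounded, a subsequence is asymptotically feasible and optimal. The whole sequence converges if, in addition, the data are continuous and the dual function has a unique maximizer, at which the penalized minimizer is continuous. These proofs use no derivatives.**

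## I. Introduction

Planning for a team of robots is expensive because the joint search space grows exponentially with the team. When costs are separate and constraints couple robots in pairs, one would like to search over a single robot's variables at a time. Bhattacharya, Kumar and Likhachev [2] gave such an algorithm for non-convex costs and non-linear constraints. Their related planners for distance constraints appear in [3, 4].

The main result of [2] has two parts. Its Theorem 1 says that, under a condition called *Separable Optimal Flow*, replanning one robot keeps the whole team at a global minimum of the penalized cost. Its Theorem 2 says that if the weights also move in ascent directions, the algorithm converges to a constrained optimum whenever one exists. A third theorem, on computing directions, is used by neither and is not treated here.

The proof of the first part in [2] is an induction containing an argument by contradiction, which follows the individual cost and constraint sums through eleven numbered displays. We know of no shorter proof in the literature. The second part belongs to the theory of dual ascent. Everett [7] observed that a feasible minimizer of a Lagrangian is optimal without any convexity. Andersson, Carlsson and Olsson [1] analyze dual ascent for non-convex costs under linear constraints and show that its iterates can oscillate. Dolgopolik [6] gives general conditions under which asymptotically feasible minimizers of a merit function are asymptotically optimal.

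In this note we prove Theorem 1 of [2] at full strength from a single identity. The two comparisons behind the identity also occur in [2], as its inequalities (14) and (19), and adding two such comparisons is familiar from monotone comparative statics [9]. The simplification is to treat the old and new weights symmetrically. The flow condition then says that a sum of two non-negative numbers is at most zero, and the theorem says that one of them is zero.

We do not prove Theorem 2 of [2] as printed, because it is false. Section V gives two counterexamples that satisfy all the stated assumptions. We prove an error bound under the original hypotheses, and deduce convergence under additional ones that exclude those examples. The argument sums the gains in the dual value, in the manner of Zoutendijk [8, Section 3.2], and uses the weighted residual of Cerami [5] to allow unbounded weights. None of the cited results is needed in the proofs.

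## II. Problem Definition

### A. The Optimization Problem

Robot $i\in\{1,\dots,N\}$ chooses $\pi_i\in\mathbb H$, called its *partition* of the joint variable $\pi=(\pi_1,\dots,\pi_N)$. It has a real cost $c_i(\pi_i)$, and each unordered pair $\{i,j\}$ has a symmetric real constraint function $\Omega_{ij}$. The problem is

$$\text{minimize } C(\pi):=\sum_i c_i(\pi_i)\quad\text{subject to}\quad \Omega(\pi):=\big(\Omega_{ij}(\pi_i,\pi_j)\big)_{\{i,j\}}=0. \tag{1}$$

When an optimal solution exists, we denote it by $\pi^*$ and its cost by $C^*$.

### B. Problem Assumptions

We keep the conventions implicit in the $\min$ and $\arg\min$ notation of [2].

1. The minima in the algorithm and in Definition 1 are attained.
2. At each weight vector visited by the algorithm, the penalized cost (2) has a unique minimizer. Appendix A explains how to allow ties.

Unless more is stated, $\mathbb H$ is an arbitrary set. In [2] it is a vector space, the functions are smooth, the costs are non-negative, and the two partial derivatives of each $\Omega_{ij}$ sum to zero. We call these the *smooth assumptions*. Theorems 1 and 2 do not need them.

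## III. The Algorithm

The algorithm of [2] maintains a vector $W^k$ with one weight per pair. It starts from $W^0=0$ and $\pi_i^0=\arg\min c_i$. Until $\Omega(\pi^k)=0$, it repeats the following steps.

1. Choose a robot $r=r_k$, a direction $V^k$ and a step size $\epsilon^k>0$.
2. Put $W^{k+1}=W^k+\epsilon^kV^k$.
3. Let $\pi_r^{k+1}$ minimize $c_r(p)+\sum_{i\ne r}W^{k+1}_{ir}\,\Omega_{ir}(\pi_i^k,p)$ over $p\in\mathbb H$, and keep all other partitions.

We describe step 3 by saying that robot $r$ *replans* for $W^{k+1}$.

## IV. Theoretical Analysis

### A. Notations and preliminaries

Weight vectors carry the Euclidean inner product and norm. The penalized cost and the dual function are

$$\overline U(\pi,W)=C(\pi)+W\cdot\Omega(\pi),\qquad \overline\Psi(W)=\inf_\pi \overline U(\pi,W). \tag{2}$$

We write $\overline\Pi(W)$ for the minimizer of $\overline U(\cdot,W)$. The value of robot $r$'s sub-problem for weights $A$, with the other robots held at $\overline\Pi(B)$, is

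$$\Psi_r(A,B)=\min_{p\in\mathbb H}\Big[c_r(p)+\sum_{i\ne r}A_{ir}\,\Omega_{ir}\big(\overline\Pi_i(B),p\big)\Big].$$

Along a run, $g^k=\Omega(\pi^k)$ is the constraint violation and $D^k=\epsilon^kV^k$ is the change of weights. The angle between them is $\theta_k$.

### B. Theorems

**Definition 1** [*Separable Optimal Flow*, from [2]]. Let $W'=W+\epsilon V$. The pair $(V,\epsilon)$ is a *Separable Optimal Flow* at $W$ for $\Psi_r$ if $V_{ij}=0$ whenever $r\notin\{i,j\}$, and

$$\Delta:=\Psi_r(W',W)-\Psi_r(W,W)-\Psi_r(W',W')+\Psi_r(W,W')\le 0. \tag{3}$$

**Theorem 1** [*Optimality at each Iteration*]. If $(V^k,\epsilon^k)$ is a Separable Optimal Flow at $W^k$ for $\Psi_{r_k}$ at every iteration, then $\pi^k=\overline\Pi(W^k)$ for every $k$.

*Proof:* See Appendix A. ∎

There is an immediate converse. Suppose $V$ is supported on pairs containing $r$, and $\overline\Pi(W)$ and $\overline\Pi(W')$ agree outside partition $r$. Then $\Psi_r(\cdot,W)=\Psi_r(\cdot,W')$, so $\Delta=0$. We use this to check the flow condition in Section V.

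**Definition 2** [*Ascent Direction*, from [2]]. A vector $V$ is an *Ascent Direction* at $W$ if $V\cdot\Omega(\overline\Pi(W))>0$.

This condition controls neither how far the weights advance nor how much a finite step overshoots. We therefore introduce the *residual* $\rho_k$, the *progress* $S_n$ and the *step error* $E_n$:

$$\rho_k=(1+|W^k|)\,|g^k|,$$

$$S_n=\sum_{k<n}\frac{D^k\cdot g^k}{\rho_k}=\sum_{k<n}\frac{|D^k|\cos\theta_k}{1+|W^k|},\qquad E_n=\sum_{k<n}\big|D^k\cdot(g^{k+1}-g^k)\big|.$$

A step is taken only when $g^k\neq0$, so $S_n$ is well defined.

**Definition 3** [*Stalling*]. An infinite run *stalls* if $S_n$ remains bounded although $\inf_k\rho_k>0$.

**Theorem 2** [*Convergence, corrected*]. Suppose that (1) has an optimal solution, that the hypothesis of Theorem 1 holds, and that each $V^k$ is an Ascent Direction at $W^k$.

(a) Every iterate satisfies $|\Omega(\pi^k)|\le\rho_k$ and $C(\pi^k)\le C^*+\rho_k$. In particular, if the algorithm stops, its output is optimal.

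(b) After $n\ge1$ iterations,

$$\min_{k<n}\rho_k\le\frac{C^*-C(\pi^0)+E_n}{S_n}. \tag{4}$$

(c) If the run is infinite, does not stall, and has $E_n$ bounded, then $\rho_k\to0$ along a subsequence. If the $c_i$ and $\Omega_{ij}$ are continuous, every cluster point of that subsequence of iterates is optimal.

(d) Assume all the hypotheses of (c), including continuity. If $\overline\Psi$ has exactly one maximizer $W^*$, and $\overline\Pi$ is defined near $W^*$ and continuous at $W^*$, then $W^k\to W^*$ and $\pi^k$ converges to the optimal solution $\overline\Pi(W^*)$.

*Proof:* See Appendix B. ∎

Parts (a) and (b) use only the hypotheses of [2]. The two conditions on the run in (c) are added, and Section V shows that neither can be dropped. The regularity in (d) corresponds to the argument of [2], which differentiates $\overline\Pi$ and treats the dual maximizer as unique.

The authors of [2] intend their conclusion to hold up to an error governed by the step size. The next statement makes that reading precise when the directions ascend by a definite margin at regular intervals. It does not require a dual maximizer.

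**Corollary 1** [*Fixed Step Size*]. Suppose that (1) has an optimal solution and that $W\mapsto\Omega(\overline\Pi(W))$ is defined and continuous on a closed set $\mathcal W$ of weights. Fix $\delta,\gamma>0$ and an integer $M\ge1$. There is $\epsilon_0>0$ such that a run reaches an iterate with $|\Omega(\pi^k)|\le\delta$ and $C(\pi^k)\le C^*+\delta$ whenever:

1. all its steps are Separable Optimal Flows along Ascent Directions, and its weights stay in $\mathcal W$;
2. it uses unit directions and a fixed step size $\epsilon\le\epsilon_0$;
3. $\cos\theta_k\ge\gamma$ at least once in every $M$ consecutive iterations.

*Proof:* See Appendix C. ∎

## V. Results

The first two examples satisfy the smooth assumptions and every stated hypothesis of Theorem 2 of [2]. Each has an optimal solution, since its cost is continuous and coercive and its feasible set is closed and non-empty. In each, the size of the violation is a positive constant, independent of the step size.

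### A. A Run that Stalls

Let $N=3$, $\mathbb H=\mathbb R^2$, $c_i=|\pi_i|^2$ and $\Omega_{ij}=1-|\pi_i-\pi_j|^2$. Thus the robots must form an equilateral triangle of unit side. Fix any step size $\epsilon<1/9$ and let $r_k$ cycle through $1,2,3$. With indices modulo 3, give $V^k$ the entry $1+2^{-k}$ on $\{r_k,r_k+1\}$, the entry $-1$ on $\{r_k,r_k-1\}$, and zero on the remaining pair.

The contributions $\pm1$ cancel over each round, so $W^k_{ij}\le\epsilon(1+\sum_{l\ge0}2^{-l})=3\epsilon$. Since $\sum_{i<j}|\pi_i-\pi_j|^2\le3\sum_i|\pi_i|^2$,

$$\overline U(\pi,W^k)-\overline U(0,W^k)\ge(1-9\epsilon)\sum_i|\pi_i|^2.$$

Hence $\overline\Pi(W^k)=0$ for all $k$, and every step is a Separable Optimal Flow. Every direction ascends, because $g^k=(1,1,1)$ and $V^k\cdot g^k=2^{-k}>0$. Yet the robots never leave the origin. Here $E_n=0$ and the run stalls.

### B. A Run that Oscillates

This example adapts the oscillation in [1, Section 4] to the smooth assumptions. Let $N=2$, $\mathbb H=\mathbb R$, $\pi=(x,y)$ and $a=\arccos(-1)$, and put

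$$c_1=3x^2(x-a)^2+1-\cos x,\qquad c_2=3y^2,\qquad \Omega_{12}=\cos(x-y).$$

Let $b\in\{0,a\}$ be nearest to $x$, and let $u=x-b$. Then $x^2(x-a)^2\ge (a/2)^2u^2\ge2u^2$, and $|\cos t-\cos b|\le(t-b)^2/2$ for all $t$. For $0\le W\le2$ it follows that

$$\overline U((x,y),W)-\overline U((b,0),W)\ge6u^2+3y^2-\tfrac12u^2-(u-y)^2\ge\tfrac72u^2+y^2.$$

So the only possible minimizers are $(0,0)$, with value $W$, and $(a,0)$, with value $2-W$. The first is optimal for $W<1$ and has violation $1$. The second is optimal for $W>1$ and has violation $-1$.

Take any irrational step size $\epsilon\in(0,1)$, with $r_k=1$ and $V^k=\Omega(\overline\Pi(W^k))$. The weight stays in $[0,2]$ and, being an integer multiple of $\epsilon$, never equals 1. Only the first partition of the minimizer changes, so every step is a Separable Optimal Flow along an Ascent Direction. The run does not stall, since $S_n\ge n\epsilon/3$. Nevertheless $|g^k|=1$ for all $k$.

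### C. Scope of the Flow Condition

Under the smooth assumptions, the hypothesis of Theorem 1 is very restrictive. Add the $N$ stationarity equations of $\overline U(\cdot,W^k)$ at its minimizer $\pi^k$. The two derivatives of each constraint cancel, leaving

$$\sum_i\nabla c_i(\pi_i^k)=0.$$

Every summand vanishes at $k=0$, and an iteration changes at most one summand. By induction, $\nabla c_i(\pi_i^k)=0$ for all $i$ and $k$. If the costs are also strictly convex, the iterates never move.

It is therefore useful that Theorems 1 and 2 hold without the smooth assumptions. For example, take $c_1=x^2$, $c_2=3|y-1|$ and $\Omega_{12}=(x-y)^2$. For $W\ge0$, minimizing over $x$ leaves $Wy^2/(1+W)+3|y-1|$, whose unique minimizer is $y=1$. Hence $\overline\Pi(W)=(W/(1+W),1)$.

With $r_k=1$, $V^k=1$ and any fixed $\epsilon$, all steps are Separable Optimal Flows along Ascent Directions. We have $g^k=(1+k\epsilon)^{-2}$, $E_n\le\epsilon$ and $S_n\to\infty$. Theorem 2(c) applies although the weights are unbounded, and the iterates tend to the optimum $(1,1)$.

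## VI. Conclusion

Optimality at each iteration of a Separable Optimal Flow follows from one identity between four values of the penalized cost. Along Ascent Directions, a telescoping sum then bounds the residual of the best iterate. These two conditions alone do not imply convergence. Theorem 2(c, d) and Corollary 1 give additional hypotheses under which exact and approximate convergence hold.

## VII. Appendix

### A. Proof of Theorem 1

The claim holds at $k=0$ because $\overline U(\cdot,0)=\sum_ic_i$. Assume it at $k$, and write $r=r_k$, $W=W^k$, $W'=W^{k+1}$, $x=\pi^k=\overline\Pi(W)$ and $y=\overline\Pi(W')$. Starting from $x$, robot $r$ replans for $W'$ and produces $x'=\pi^{k+1}$. Symmetrically, starting from $y$, let it replan for $W$ and produce $y'$.

Let $R(\pi)$ be the sum of the terms of $\overline U$ that do not involve robot $r$. It is the same for $W$ and $W'$, since these differ only on pairs containing $r$. A global minimizer cannot be improved by replanning, so

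$$\begin{aligned}
\overline U(x,W)&=R(x)+\Psi_r(W,W), & \overline U(x',W')&=R(x)+\Psi_r(W',W),\\
\overline U(y,W')&=R(y)+\Psi_r(W',W'), & \overline U(y',W)&=R(y)+\Psi_r(W,W').
\end{aligned}$$

Therefore

$$\Delta=\big[\overline U(x',W')-\overline U(y,W')\big]+\big[\overline U(y',W)-\overline U(x,W)\big]. \tag{5}$$

Both brackets are non-negative, by the optimality of $y$ and of $x$. Since $\Delta\le0$, both vanish. Thus $x'$ minimizes $\overline U(\cdot,W')$. ∎

*Ties.* If minimizers are not unique, read $\overline\Pi(W)$ in (3) as the current iterate and $\overline\Pi(W')$ as any minimizer for $W'$. The same proof shows that every iterate is a global minimizer.

### B. Proof of Theorem 2

Put $d_k=\overline U(\pi^k,W^k)$, which equals $\overline\Psi(W^k)$ by Theorem 1. Comparing $\pi^k$ with $\pi^*$ and with $\pi^{k+1}$ gives

$$d_k=C(\pi^k)+W^k\cdot g^k\le C^*, \tag{6}$$

$$d_{k+1}=\overline U(\pi^{k+1},W^k)+D^k\cdot g^{k+1}\ge d_k+D^k\cdot g^k-(E_{k+1}-E_k). \tag{7}$$

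(a) Both $|g^k|$ and $|W^k\cdot g^k|$ are at most $\rho_k$, so the bounds follow from (6). At termination $\rho_k=0$.

(b) Each $D^k\cdot g^k$ is positive. Summing (7), and using (6) and $d_0=C(\pi^0)$, we get

$$S_n\min_{k<n}\rho_k\le\sum_{k<n}D^k\cdot g^k\le C^*-C(\pi^0)+E_n.$$

(c) If $\inf_k\rho_k>0$, this inequality bounds $S_n$ and the run stalls. So the infimum is zero. As every $\rho_k$ is positive, a subsequence tends to zero. By (a) and continuity, each cluster point of the corresponding iterates is feasible and costs at most $C^*$.

(d) By (6) and (7), $d_k+E_k$ is bounded and non-decreasing. So is $E_k$, and hence $d_k$ converges. Moreover,

$$d_k\le\overline\Psi(W^*)\le\overline U(\pi^k,W^*)=d_k+(W^*-W^k)\cdot g^k\le d_k+(1+|W^*|)\rho_k.$$

The subsequence from (c) shows that the limit of $d_k$ is $\overline\Psi(W^*)$.

As an infimum of affine functions, $\overline\Psi$ is concave and upper semicontinuous, possibly with the value $-\infty$. On any sphere of positive radius about $W^*$, compactness and the uniqueness of $W^*$ give $\overline\Psi\le\mu$ for some $\mu<\overline\Psi(W^*)$. Concavity extends this bound to the exterior of the sphere. Since $\overline\Psi(W^k)=d_k>\mu$ eventually, $W^k\to W^*$. Thus $\pi^k=\overline\Pi(W^k)\to\overline\Pi(W^*)$, and this limit is optimal by (c). ∎

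### C. Proof of Corollary 1

Choose $T>0$ such that

$$\frac{\gamma}{M}\log\Big(1+\frac T2\Big)\ge\frac{C^*-C(\pi^0)+1}{\delta}.$$

The map $\Omega\circ\overline\Pi$ is uniformly continuous on the compact set $K=\{W\in\mathcal W:|W|\le T+1\}$. Choose $\epsilon_0\le1/M$ so that it changes by at most $1/(T+1)$ between points of $K$ at distance at most $\epsilon_0$.

Put $h=M\epsilon\le1$, $m=\lceil T/h\rceil$ and $n=mM$, so that $T\le n\epsilon\le T+1$. If the run stops within $n$ iterations, apply Theorem 2(a). Otherwise $|W^k|\le k\epsilon$ places $W^0,\dots,W^n$ in $K$, and so $E_n\le n\epsilon/(T+1)\le1$.

The $j$-th block of $M$ iterations contributes at least $\gamma\epsilon/(1+jh)$ to $S_n$. Hence

$$S_n\ge\frac\gamma M\sum_{j=1}^m\frac h{1+jh}\ge\frac\gamma M\int_0^T\frac{dt}{2+t}=\frac\gamma M\log\Big(1+\frac T2\Big).$$

By (4), some $\rho_k$ is at most $\delta$, and Theorem 2(a) finishes the proof. ∎
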